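# A Nyquist Rate for Input-Constrained Control over Token-Bucket Networks with Application to Cyclic-Horizon MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the null controllable region of a linear plant survives when its input is held between transmissions and the transmissions must conform to an initially full token bucket. The plant is discrete-time and stabilizable, with a polytopic input constraint and no state constraints or disturbances. Every such plant has a critical token rate. Above it, a single finite bucket preserves the entire region. Below it, the smallest bucket that preserves the region scaled by $1-\delta$ has size $(\kappa+o(1))\ln(1/\delta)$, with $\kappa>0$. We compute the critical rate and $\kappa$ for all single-input plants and for almost all multi-input plants. With a single input, the critical rate is the Nyquist rate of the most rapidly oscillating unstable mode. Model predictive control with a sufficiently long cyclic horizon attains these limits under its usual controllability assumption. An example shows that the Nyquist rate need not suffice under state constraints.

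## 1 Introduction

A token bucket grants a control loop a long-run transmission rate $\rho$ and a reserve of $\sigma$ additional transmissions. Linsenmayer and Allgöwer [1] brought this traffic specification into networked control. Wildhagen, Müller and Allgöwer [2] developed economic model predictive control (MPC) with a cyclic horizon to operate a constrained plant under it, and proved convergence from every initially feasible state. Later work added disturbances [3] and performance guarantees relative to periodic control (see the overview [4]). In these works the bucket is given and initial feasibility is assumed. They leave open which bucket a plant needs, and how many initial states are lost with a smaller one.

Known limits on communication address other questions. The data-rate theorem counts bits and depends only on the moduli of the unstable eigenvalues [5]. Antunes and Hespanha [6] bound the average transmission rate needed for a given $\ell_2$ gain of an unconstrained plant. Minimum-attention and self-triggered designs compute inputs with few updates for a given task [7, 8].

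The closest results concern bang-bang controls, which generate the boundary of the null controllable region [9]. For a single input in continuous time, a time-optimal control switches at most $n-1$ times if the $n$ eigenvalues are real [10, Theorem 6-8]. For purely imaginary eigenvalues, Dalin, Ovseevich and Margaliot [11] show that the number of switches generically grows at least linearly in time. Upper bounds follow from Voorhoeve's estimate for zeros of exponential polynomials [12]. These results count the switches of particular controls. Sizing a bucket requires optimizing over all inputs, subject to a nonconvex constraint on every time window.

In this paper, we solve that problem to leading order for stabilizable linear plants with a polytopic input constraint, without state constraints or disturbances. Let $\sigma^*(\rho,\delta)$ be the smallest bucket that preserves the null controllable region scaled by $1-\delta$. We prove that
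$$\kappa(\rho)=\lim_{\delta\to0}\frac{\sigma^*(\rho,\delta)}{\ln(1/\delta)}$$
exists, and that it is positive exactly below a critical rate $\rho_c$. Above $\rho_c$, a finite bucket loses no initial state at all. This holds for any number of inputs and allows Jordan blocks and resonances.

For a single input and unstable eigenvalues $\lambda_1,\dots,\lambda_n$, we obtain
$$\rho_c=\max_i\frac{|\arg\lambda_i|}{\pi},\qquad \kappa(\rho)=\max_i\frac{(|\arg\lambda_i|/\pi-\rho)^+}{\ln|\lambda_i|}.\tag{1}$$
Thus the arguments of the eigenvalues determine the critical packet rate, whereas their moduli determine the critical bit rate. A similar formula holds for almost every multi-input plant. Sufficiency of the rate in (1) is a short consequence of [12]. The main contributions are the exact law below the critical rate and the dichotomy for arbitrary plants in the class.

Section 2 fixes the setup. Section 3 establishes the critical rate and the growth law, and Section 4 evaluates them. Section 5 applies the results to the MPC scheme of [2] and discusses state constraints.

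## 2 Preliminaries

### 2.1 Notation

We write $s^+=\max\{s,0\}$ and use $\|\cdot\|$ for Euclidean and induced norms. The letter $C$ denotes positive constants that may change from line to line. They depend only on the plant, its constraint set and $\rho$.

### 2.2 General Setup

Consider the plant
$$x_p(k+1)=Ax_p(k)+Bu(k),\qquad x_p(k)\in\mathbb R^{n_p},\quad u(k)\in\mathbb U\subset\mathbb R^m.$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $\mathbb U$ is a compact convex polytope with the origin in its interior.

The actuator holds its last value, starting with $u(-1)=0$. A transmission is therefore needed whenever the input *changes*, that is, whenever $u(k)\ne u(k-1)$.

**Definition 1.** Let $\rho\in(0,1]$ and $\sigma\ge0$. An input with values in $\mathbb U$ is *$(\rho,\sigma)$-conforming* if it changes at most $\rho T+\sigma$ times in any $T$ consecutive time steps.

This is the specification of [2]. There, the bucket level obeys $\beta(k+1)=\min\{\beta(k)+g-\gamma(k)c,\,b\}$, where $\gamma(k)\in\{0,1\}$ indicates a transmission. If $\beta(0)=b$, then
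$$\beta(k)=\min_{0\le s\le k}\Big(b+g(k-s)-c\sum_{s\le i<k}\gamma(i)\Big).$$
The requirement $\beta\ge0$ thus corresponds to $\rho=g/c$ and $\sigma=b/c$.

We call an eigenvalue *unstable* if its modulus exceeds one. Let $\lambda_1,\dots,\lambda_n$ be the unstable eigenvalues, with multiplicity, and put
$$a_i=\ln|\lambda_i|,\qquad \theta_i=|\arg\lambda_i|\in[0,\pi].$$
The corresponding spectral component $x\in\mathbb R^n$ of $x_p$ satisfies $x(k+1)=A_ux(k)+B_uu(k)$, with $(A_u,B_u)$ controllable. Put $F=A_u^{-1}$ and choose coordinates in which $\|F\|<1$. With $G_k=-F^{k+1}B_u$,
$$x(0)=\sum_{k<T}G_ku(k)+F^Tx(T).\tag{2}$$

The set $\mathcal C=\sum_{k\ge0}G_k\mathbb U$ is compact and convex, and contains the origin in its interior. Its support function satisfies
$$h(p)=\sum_{k\ge0}\max_{v\in\mathbb U}p^\top G_kv,\qquad C^{-1}\|p\|\le h(p)\le C\|p\|.$$
Without a network, $x_p$ can be driven to zero asymptotically exactly when $x\in\operatorname{int}\mathcal C$ (cf. [9, 13]). These states form the null controllable region.

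**Definition 2.** A state $x_p(0)$ is *$(\rho,\sigma)$-recoverable* if some $(\rho,\sigma)$-conforming input yields $x_p(k)\to0$. For $\delta\in(0,1)$, let $\sigma^*(\rho,\delta)$ be the infimum of those $\sigma$ for which every state with $x\in(1-\delta)\mathcal C$ is $(\rho,\sigma)$-recoverable.

We say that an input *clears $x$ in $T$ steps* if it vanishes for $k\ge T$ and $x=\sum_{k<T}G_ku(k)$. The remaining modes cost at most one more unit of bucket size.

**Lemma 1.** Under Assumption 1, if a $(\rho,\sigma)$-conforming input clears $x$, then $x_p$ is $(\rho,\sigma+1)$-recoverable.

*Proof.* Let $(A_c,B_c)$ be the subsystem with eigenvalues of modulus at least one. It is controllable. Choose a prime $P\ge1/\rho$ so large that neither an eigenvalue of $A_c$ other than $1$, nor a quotient of two distinct eigenvalues, is a $P$th root of unity. Then $A_c$ is a polynomial in $A_c^P$, and $\sum_{i<P}A_c^i$ is invertible. Hence $(A_c^P,\sum_{i<P}A_c^iB_c)$ is controllable.

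In a controllable system with inputs in a neighborhood of zero, every state without an unstable component can be steered to zero in finite time [13]. After clearing $x$, we apply this fact with inputs held for $P$ steps, and then set the input to zero. This second phase is $(\rho,1)$-conforming. The stable component decays by itself. ∎

If $n=0$, every state is $(\rho,1)$-recoverable, and we set $\rho_c=0$ and $\kappa=0$. From now on, $n\ge1$ and Assumption 1 holds.

## 3 Critical Rate and Bucket Size

The set of recoverable states need not be convex. We first show that it can nevertheless be tested one linear functional at a time.

For $p\in\mathbb R^n$, define the nonnegative affine function
$$\ell_k(u)=\max_{v\in\mathbb U}p^\top G_k(v-u),\qquad u\in\mathbb U.$$
A vertex $v$ of $\mathbb U$ is *allowed at time $k$* if $\ell_k(v)\le1$. Some vertex is always allowed. Let $N_p(s,t)$ be the least number of changes within a sequence $v(s),\dots,v(t)$ of allowed vertices. For $L\in(0,\infty]$, put
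$$N(L,T)=\max_{\|p\|\le e^L}N_p(0,T),\qquad \Delta(\rho,L)=\sup_{T\ge0}\big(N(L,T)-\rho T\big),$$
and define
$$\rho_c=\limsup_{T\to\infty}\frac{N(\infty,T)}{T}\in[0,1].$$

**Lemma 2.** For each $p$, there is an infinite sequence of allowed vertices that changes at most $N_p(s,t)+1$ times in every window $(s,t]$ with $s\ge0$. If $\|p\|\le e^L$, setting this sequence to zero from any time on gives a $(\rho,\Delta(\rho,L)+3)$-conforming input.

*Proof.* Choose a vertex that remains allowed for the longest time, hold it while it is allowed, and repeat. If $k<k'$ are consecutive change times, no vertex is allowed throughout $[k,k']$. Every allowed sequence therefore changes in $(k,k']$, which proves the first claim.

For the second, note that $N_p(s,t)=N_{p'}(0,t-s)$ with $p'=(F^\top)^sp$, and $\|p'\|\le\|p\|$. Starting from zero and returning to zero add at most two changes. ∎

The next lemma replaces convex combinations of inputs by concatenations, in the spirit of the bang-bang principle [14]. We use the following theorem of Stromquist and Woodall [15]. Given $q$ nonatomic probability measures on an interval and $w\in[0,1]$, some union of at most $q$ intervals has measure $w$ under each of them.

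**Lemma 3.** Suppose each point of a set can be cleared in $T\ge1$ steps by a $(\rho,\sigma)$-conforming input. Then each point of its convex hull can be cleared in $T$ steps

- a) by a $(\rho,C(\sigma+1))$-conforming input, and
- b) by a $(\rho,\sigma+C\sqrt T)$-conforming input.

*Proof.* By Carathéodory's theorem, it suffices to treat $n+1$ inputs $u^0,\dots,u^n$ with weights $w_0,\dots,w_n$. Identify time $k$ with $[k,k+1)$, and let $I$ be a block of consecutive times in $[0,T)$. Regard the coordinates of $G_ku^j(k)$, and the indicators of a change of $u^j$ at $k$, as $(n+1)^2$ step functions on $I$.

There is a partition $I=I_0\cup\dots\cup I_n$, with at most $C$ cut points, such that
$$\int_{I_j}f=w_j\int_If\tag{3}$$
for every $j$ and each of these functions $f$. To obtain $I_0$, apply the cited theorem to the normalized densities $1$ and $f+\text{const}>0$. Then push the remaining intervals together and repeat.

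On $I$, define
$$u(k)=\sum_j\operatorname{length}\big(I_j\cap[k,k+1)\big)\,u^j(k)\in\mathbb U.$$
By (3), $\sum_{k\in I}G_ku(k)=\sum_jw_j\sum_{k\in I}G_ku^j(k)$. For all but $C$ times $k$ in the block, $[k-1,k+1)$ lies in a single $I_j$. At those times, $u$ changes exactly when $u^j$ does.

For a), use the single block $[0,T)$. Up to time $T$, any window consists of at most $C$ windows on which $u$ follows one $u^j$, together with at most $C$ further times.

For b), split $[0,T)$ into $O(\sqrt T)$ blocks of length $O(\sqrt T)$. By (3), the number of changes of $u$ in a block exceeds the weighted mean of those of the $u^j$ by at most $C$. Sum this over the full blocks in a window. The two incomplete blocks and the final change contribute $O(\sqrt T)$. ∎

**Lemma 4.** For $L=\ln(1/\delta)$ sufficiently large,
$$\Delta(\rho,L-C)\le\sigma^*(\rho,\delta)\le\Delta(\rho,L+2\ln L)+C\sqrt L.$$
The upper bound is achieved by clearing $x$ in $O(L)$ steps and applying Lemma 1.

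*Proof.* Let $\|p\|\le e^{L-C}$, and let $x^*$ maximize $p^\top x$ over $\mathcal C$. Suppose a $(\rho,\sigma)$-conforming input recovers a state with $x=(1-\delta)x^*$. Letting $T\to\infty$ in (2) gives
$$\sum_{k\ge0}\ell_k(u(k))=\delta h(p)\le\frac1{m+1},$$
provided $C$ is large enough.

For each $u\in\mathbb U$, fix a representation as a convex combination of at most $m+1$ vertices, and let $v(u)$ be a vertex of largest weight. Then $\ell_k(v(u))\le(m+1)\ell_k(u)$. Thus $v(u(k))$ is allowed for all $k$, and it changes only when $u(k)$ does. Hence $N_p(0,T)\le\rho T+\sigma$ for all $T$, which proves the lower bound.

For the upper bound, put $R=L^2/\delta$. Choose $T=O(L)$ such that $h((F^\top)^Tp)\le1$ whenever $\|p\|=R$. For each such $p$, truncate the sequence from Lemma 2 at time $T$. It clears a point $x^{(p)}$ with
$$p^\top x^{(p)}\ge h(p)-T-1\ge(1-\delta)h(p),$$
because $\delta h(p)\ge L^2/C$. There are finitely many points $x^{(p)}$, and comparison of support functions shows that their convex hull contains $(1-\delta)\mathcal C$. Lemmas 2, 3b) and 1 give the claim. ∎

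It remains to find the growth of $\Delta$. The allowed vertices are determined by the linear recurrence sequences $p^\top G_kd$, where $d$ ranges over the differences of vertices of $\mathbb U$. Sign frequencies of a fixed recurrence can be studied through a rotation on a torus [16]. Here $p$ varies with $L$, so we must also track components of exponentially different sizes.

Let $\zeta=(|\lambda_i|/\lambda_i)_{i=1}^n$, and let $\mathbb T$ be the closure of its componentwise powers. This compact group has finitely many connected components $\mathbb T_0,\dots,\mathbb T_{Q-1}$. Each is a translate of a torus, and they can be numbered so that $\zeta^k\in\mathbb T_r$ exactly when $k\equiv r\pmod Q$.

By Weyl's theorem, the points $(k/L,\zeta^k)$ with $k\le tL$ equidistribute in $[0,t]\times\mathbb T$ as $L\to\infty$. In particular, for every closed null set and every $\varepsilon>0$, some compact subset of its complement contains all but $\varepsilon L$ of these points when $L$ is large.

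For $L\ge1$ and $k\equiv r\pmod Q$, the Jordan form of $F$ gives
$$p^\top G_kd=\sum_a e^{-ak}\,\varphi_{d,r,a}(k/L,\zeta^k),\tag{4}$$
where $a$ runs over the distinct numbers among the $a_i$. The function $\varphi_{d,r,a}(s,z)$ lies in the span of $s^q\operatorname{Re}z_i$ and $s^q\operatorname{Im}z_i$, $0\le q<n$, restricted to $\mathbb R\times\mathbb T_r$. It depends linearly on $p$ and polynomially on $L$.

Fix a Euclidean norm on each of these finite-dimensional function spaces. The *profile* of $(p,L)$ is
$$\omega(p,L)=\Big(\|\varphi_{d,r,a}\|^{1/L},\ \frac{\varphi_{d,r,a}}{\|\varphi_{d,r,a}\|}\Big)_{d,r,a},$$
with $0/0=0$. The profiles with $\|p\|\le e^L$ form a bounded set.

**Lemma 5.** Fix $d$ and $r$. Suppose $L_j\to\infty$ and the corresponding entries of $\omega(p_j,L_j)$ converge to $(\eta_a,\psi_a)_a$. Put $\eta(s)=\max_a\eta_ae^{-as}$. The limit determines a closed null set $Z\subset[0,\infty)\times\mathbb T_r$ and a locally constant function $\chi$ on its complement with the following properties. Uniformly for $(k/L_j,\zeta^k)$ in any compact subset of this complement,

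- a) $|p_j^\top G_kd|^{1/L_j}-\eta(k/L_j)\to0$;
- b) for large $j$, $p_j^\top G_kd>1$ holds exactly when $\chi(k/L_j,\zeta^k)=1$.

*Proof.* If all $\eta_a$ vanish, take $Z=\emptyset$ and $\chi=0$. Otherwise, let $Z$ consist of the zeros of those $\psi_a$ with $\eta_a>0$, and of the points $(s,z)$ at which a positive number $\eta_ae^{-as}$ equals either $1$ or another such number. The latter occurs for finitely many $s$. Each of these $\psi_a$ is a nonzero analytic function on a connected manifold, so $Z$ is null.

Outside $Z$, a unique $a$ attains the maximum in $\eta(s)$. On compact sets, $|\psi_a|$ is bounded away from zero, and the other terms in (4) are exponentially smaller than the term for $a$. This proves a). It also proves b), with $\chi$ the indicator of the conditions $\eta(s)>1$ and $\psi_a(s,z)>0$. ∎

**Lemma 6.** The limit $\Gamma(t)=\lim_{L\to\infty}N(L,\lfloor tL\rfloor)/L$ exists for every $t\ge0$, and
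$$\lim_{L\to\infty}\frac{\Delta(\rho,L)}L=\max_{t\ge0}\big(\Gamma(t)-\rho t\big)=:\kappa(\rho).\tag{5}$$

*Proof.* Suppose first that $\omega(p_j,L_j)\to\omega$ and $L_j\to\infty$. By Lemma 5b), for all but $o(L_j)$ times $k\le tL_j$, the set of allowed vertices is a function of $(k/L_j,\zeta^k)$. This function depends only on $\omega$ and is locally constant outside a closed null set.

For fixed $J$, the same is true of $N_{p_j}(k,k+J)$, with the union of $J+1$ translates of that null set. By equidistribution,
$$\frac1{L_j}\sum_{k<tL_j}N_{p_j}(k,k+J)$$
converges to a number depending only on $\omega$, $t$ and $J$. Counting the changes of the sequence from Lemma 2 shows that
$$\Big|N_p(0,T)-\frac1J\sum_{k<T}N_p(k,k+J)\Big|\le\frac TJ+CJ.$$
Let $j\to\infty$ and then $J\to\infty$. It follows that $N_{p_j}(0,\lfloor tL_j\rfloor)/L_j$ converges, and that its limit depends only on $\omega$ and $t$.

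Now choose $L_j$ and $p_j$ attaining the upper limit of $N(L,\lfloor tL\rfloor)/L$. Pass to a subsequence whose profiles converge to some $\omega$. The function
$$D(L)=\inf_{\|p\|\le e^L}\|\omega(p,L)-\omega\|$$
is definable in the real field with exponentiation, since it is built from polynomials, $\exp$ and quantifiers. That structure is o-minimal [17], so every definable function of one variable is eventually monotone [18]. As $D(L_j)\to0$, we obtain $D(L)\to0$. The profile $\omega$ can thus be approached along every sequence $L\to\infty$. By the first part, the lower limit equals the upper limit.

Finally, $N(L,T)$ increases by $0$ or $1$ when $T$ increases by $1$. It is constant for $T\ge CL$, since all vertices are then allowed. The convergence is therefore uniform in $t$, which gives (5). ∎

The definition of $\rho_c$ permits arbitrarily large $p$, whose switches might matter only extremely close to the boundary of $\mathcal C$. We next show that exponentially large $p$ already produce the same density of switches.

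**Lemma 7.** If $\rho<\rho_c$, then $\kappa(\rho)>0$.

*Proof.* Choose $T_j\to\infty$ and $p_j$ with $N_{p_j}(0,T_j)/T_j\to\rho_c$. Let $\Phi_{d,r}$ be the linear map sending $p$ to $(\varphi_{d,r,a})_a$ at $L=1$. For $k\equiv r$, the number $p^\top G_kd$ is a linear functional of $\Phi_{d,r}p$, with norm bounded uniformly in $k$. After passing to a subsequence, the pairs $(d,r)$ with $\Phi_{d,r}p_j\ne0$ do not depend on $j$.

For each such pair, apply Lemma 5a) to $p_j/\|\Phi_{d,r}p_j\|$ with $L_j=T_j$, along a further subsequence. Passing from $L=1$ to $L=T_j$ changes norms only by factors polynomial in $T_j$, so $\max_a\eta_a=1$. With $\bar a=\max_ia_i$, we obtain
$$|p_j^\top G_kd|\ge e^{-(\bar a+1)T_j}\,\|\Phi_{d,r}p_j\|\tag{6}$$
for all but $o(T_j)$ times $k\le T_j$ with $k\equiv r$.

For $\varepsilon>0$, let $\mu(\varepsilon)$ be the supremum of the numbers $\mu\in(0,1]$ with the following property. For every $p$, there is $p'$ with $\|p'\|\le1$ such that, whenever $\Phi_{d,r}p\ne0$,
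$$\|\Phi_{d,r}p'\|\ge\mu,\qquad \Big\|\frac{\Phi_{d,r}p'}{\|\Phi_{d,r}p'\|}-\frac{\Phi_{d,r}p}{\|\Phi_{d,r}p\|}\Big\|<\varepsilon.$$
Such numbers exist. Indeed, for each pattern of nonzero vectors $\Phi_{d,r}p$, the attainable tuples of directions have a finite $\varepsilon$-dense subset, so finitely many $p'$ suffice. The function $\mu$ is positive and semialgebraic. Semialgebraic functions of one variable grow at most polynomially [19], so $\mu(\varepsilon)>\varepsilon^C$ for small $\varepsilon$.

Take $\varepsilon=e^{-(\bar a+2)T_j}$ and the corresponding $p_j'$. By (6), at all but $o(T_j)$ times $k\le T_j$,
$$p_j^\top G_kd>0\quad\Longrightarrow\quad p_j'^\top G_kd>e^{-CT_j}\qquad\text{for every }d.$$
At these times, every vertex allowed for $e^{CT_j}p_j'$ is allowed for $p_j$. Repairing a sequence at the exceptional times adds at most two changes per time. Hence $N(CT_j,T_j)\ge(\rho_c-o(1))T_j$, and (5) gives $\kappa(\rho)\ge(\rho_c-\rho)/C$. ∎

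We can now state the first main result.

**Theorem 1.** Suppose Assumption 1 holds, and let $\rho\in(0,1]$.

- a) As $\delta\to0$, $\ \sigma^*(\rho,\delta)=(\kappa(\rho)+o(1))\ln(1/\delta)$, where $\kappa$ is the convex, nonincreasing function (5).
- b) $\kappa(\rho)>0$ if and only if $\rho<\rho_c$.
- c) If $\rho>\rho_c$, there is a finite $\sigma$ for which the entire null controllable region is $(\rho,\sigma)$-recoverable. Moreover, the unstable component can be cleared in the same minimal time as without a network.

*Proof.* Part a) follows from Lemmas 4 and 6.

For c), note that $\Delta(\rho,\infty)<\infty$ when $\rho>\rho_c$. Fix $T$ and a vertex of the polytope $\mathcal C_T=\sum_{k<T}G_k\mathbb U$. It is the unique maximizer over $\mathcal C_T$ of some functional $p$. After multiplying $p$ by a large number, the vertices allowed at a time $k<T$ are exactly those with $\ell_k(v)=0$. The input from Lemma 2, truncated at $T$, therefore clears this vertex of $\mathcal C_T$.

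By Lemma 3a), all of $\mathcal C_T$ can be cleared in $T$ steps with a bucket size independent of $T$. Every interior point of $\mathcal C$ lies in some $\mathcal C_T$, so Lemma 1 proves c).

Part b) follows from Lemma 7, parts a) and c), and continuity of $\kappa$. ∎

**Remark 1.** The lower bound in a) holds for arbitrary input sequences. It therefore applies to every time-triggered, event-triggered or predictive controller with this actuator. At $\rho=\rho_c$, Theorem 1 gives only $\sigma^*=o(\ln(1/\delta))$. We prove boundedness at this rate for single-input plants only.

## 4 The Nyquist Rate

We need the following zero count. The estimate and its method are due to Voorhoeve [12], and we include the short argument.

**Lemma 8.** Let $y\not\equiv0$ be a real solution of a homogeneous linear differential equation of order $q$ with constant coefficients. Suppose the characteristic roots have imaginary parts in $[-\theta,\theta]$. Then $y$ has at most $q-1+\theta T/\pi$ zeros, with multiplicity, in any closed interval of length $T$.

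*Proof.* We may take $q$ and $\theta$ minimal. Order the roots $\xi_1,\dots,\xi_q$ by imaginary part, from $-\theta$ to $\theta$. Put
$$f_1=e^{-\xi_1t}y,\qquad f_{j+1}=e^{(\xi_j-\xi_{j+1})t}f_j'.$$
Then $f_q$ is a nonzero constant. Shift the interval by a small $\mathrm i\varepsilon$ so that no $f_j$ vanishes on it, and let $V(f)$ denote the total variation of $\arg f$ along it.

Since $(\arg f)'=\operatorname{Im}(f'/f)$, the function $|\operatorname{Arg}(f'/f)|\in[0,\pi]$ has derivative at most $|(\arg f')'|-|(\arg f)'|$ almost everywhere. Thus $V(f)\le V(f')+\pi$, and iteration gives
$$V(f_1)\le2\theta T+(q-1)\pi.$$
As $\varepsilon\to0$, the derivative of $\arg f_1$ tends to $\theta$ away from the zeros of $y$. Each interior zero contributes a further variation of $\pi$ times its multiplicity. This proves the bound for the open interval, and enlarging the interval slightly covers the endpoints. ∎

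**Theorem 2.** Suppose Assumption 1 holds, $m=1$, and $\rho\in(0,1]$ satisfies $\rho\ge\max_i\theta_i/\pi$. Then the entire null controllable region is $(\rho,2n+3)$-recoverable.

*Proof.* The case $\rho=1$ is trivial, so assume $\theta=\max_i\theta_i<\pi$. Let $x\in\mathcal C_T$. For each set of $n+1$ times below $T$, fix a nontrivial relation $\sum_k\alpha_kG_k=0$ supported on that set. Choose $\tau>0$ that is neither an eigenvalue of $F$ nor a root of any of the polynomials $\sum_k\alpha_k\tau^k$.

Maximize $\sum_{k<T}\tau^ku(k)$ over the inputs that clear $x$ in $T$ steps. By linear programming duality, there is a $p$ such that each optimal $u(k)$ maximizes $y(k)u$ over $\mathbb U$, where
$$y(t)=\tau^t+p^\top F^{t+1}B_u.$$
Here $F^t$ is defined by the principal logarithm and is real. By the choice of $\tau$, we have $y\not\equiv0$, and at most $n$ of $y(0),\dots,y(T-1)$ vanish.

A change at a time $k$ with $1\le k<T$ requires a zero of $y$ in $[k-1,k]$. Only integer zeros can account for two changes. By Lemma 8, a window of $T'$ steps therefore contains at most $(n+\theta T'/\pi)+n$ such changes. The times $0$ and $T$ add at most two more. Lemma 1 completes the proof. ∎

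**Remark 2.** Suppose the plant is obtained by sampling a continuous-time system without aliasing. If its most rapidly oscillating unstable mode has frequency $f$ in hertz, the rate in Theorem 2 is $2f$ transmissions per second.

We now evaluate $\kappa$. Let the row vector $l_i$ be a unit left eigenvector of $A_u$ for $\lambda_i$, and consider the polygon $P_i=l_iB_u\mathbb U\subset\mathbb C$. Let $\alpha(z)$ denote its exterior angle at a vertex $z$. A segment has two vertices, each with exterior angle $\pi$. Define
$$\nu_i=\frac1{2\pi}\sum_{z\text{ vertex of }P_i}\min\{\theta_i,\alpha(z)\}.\tag{7}$$
The directions maximized at $z$ form an arc of length $\alpha(z)$. Hence $\nu_i$ is the fraction of directions for which a rotation by $\theta_i$ changes the maximizing vertex. If $m=1$, then $\nu_i=\theta_i/\pi$.

**Assumption 2.** Either $m=1$, or all of the following hold:

- a) the unstable eigenvalues are simple, and two of them have equal modulus only if they are conjugate;
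- b) $\theta_i/\pi$ is irrational for every nonreal $\lambda_i$;
- c) each $l_iB_u$ takes distinct values at distinct vertices of $\mathbb U$.

For fixed $\mathbb U$, conditions a)–c) hold for Lebesgue-almost every $(A,B)$.

**Theorem 3.** Under Assumptions 1 and 2,
$$\rho_c=\max_i\nu_i,\qquad \kappa(\rho)=\max_i\frac{(\nu_i-\rho)^+}{a_i}.\tag{8}$$
In particular, (1) holds for every single-input plant satisfying Assumption 1. Without Assumption 2, the right-hand sides of (8) are still lower bounds.

*Proof.* Denote the second maximum by $K$. By Theorem 1b), it suffices to prove the claims about $\kappa$.

*Lower bound.* Fix $i$. By conjugation, we may assume $\arg\lambda_i=\theta_i$. Take $p^\top=e^L\operatorname{Re}(e^{\mathrm i\phi}l_i)$, with $\phi$ uniformly distributed on the circle. Then
$$p^\top G_kv=-e^{L-a_i(k+1)}\operatorname{Re}\big(e^{\mathrm i(\phi-(k+1)\theta_i)}\,l_iB_uv\big).$$
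Fix $\varepsilon\in(0,1)$ and put $T=\lfloor(1-\varepsilon)L/a_i\rfloor$. The prefactor tends to infinity uniformly for $k\le T$. With probability $1-o(1)$, all vertices allowed at time $k$ therefore project onto the unique maximizing vertex of $P_i$.

It follows that the allowed sets at times $k-1$ and $k$ are disjoint with probability at least $\nu_i-o(1)$. For some $\phi$, we thus have $N_p(0,T)\ge(\nu_i-o(1))T$. By (5), $\kappa(\rho)\ge(1-\varepsilon)(\nu_i-\rho)/a_i$. Hence $\kappa(\rho)\ge K$.

*A bound for a single modulus.* Let $S(p,J)$ be the largest number of changes within a vertex sequence $v(0),\dots,v(J)$ with $\ell_k(v(k))=0$ for all $k$. Let $E_a$ be the real spectral subspace of $F^\top$ for the eigenvalues of modulus $e^{-a}$, and put $\nu^a=\max\{\nu_i:a_i=a\}$. We claim that
$$S(p,J)\le\nu^aJ+o(J)\quad\text{uniformly for }p\in E_a\setminus\{0\}.\tag{9}$$

Let $m=1$ and $\nu^a<1$, the case $\nu^a=1$ being trivial. The sequence $p^\top G_k$ is interpolated by a function $y$ as in Lemma 8, with $q\le n$ and $\theta=\pi\nu^a$. Controllability gives $y\not\equiv0$. A maximizing sequence with $S$ changes yields $S+1$ points at which $y$ is alternately nonnegative and nonpositive.

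This forces at least $S$ zeros in $[0,J]$, counted with multiplicity. Otherwise, the monic polynomial with those zeros would have degree below $S$ and would alternate weakly at the same points. Its $S$th divided difference would be a vanishing sum of terms of one sign. The polynomial would then vanish at all $S+1$ points, which is impossible. Lemma 8 now gives (9).

Under conditions a)–c), a real eigenvalue gives a unique maximizing vertex at each time. It is constant if $\theta_i=0$ and alternates if $\theta_i=\pi$. For a nonreal eigenvalue, c) implies that a change is possible only if the closed arc between two successive directions contains an edge normal of $P_i$. The directions with this property form a finite union of arcs of total length $2\pi\nu_i$. By b), the rotation equidistributes uniformly in its starting point, which again gives (9).

Given $\varepsilon>0$, fix $J$ so that $S(p,J)\le(\nu^a+\varepsilon)J$ on every $E_a\setminus\{0\}$. A sufficiently small perturbation of $p$ can only remove maximizing vertices at the times $0,\dots,J$. The bound therefore holds whenever $p/\|p\|$ lies in a fixed neighborhood of the unit sphere of $E_a$.

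*Upper bound.* Let $\|p\|\le e^L$, write $p=\sum_ap^a$ with $p^a\in E_a$, and put
$$\Lambda(k)=\max_{a:\,p^a\ne0}\big(\ln\|p^a\|-ak\big).$$
In bounding $N_p(0,T)-\rho T$, we may assume that some vertex is not allowed at time $T$, since otherwise we can decrease $T$. Then $T\le CL$. On this time range,
$$\|(F^\top)^kp^a\|=\|p^a\|\,e^{-ak+O(\ln L)}.$$
In particular, $\Lambda(0)\le L+C$ and $\Lambda(T)\ge-C\ln L$.

Choose a maximizing vertex at each time, and divide $[0,T]$ into blocks of length $J$. Discard the last incomplete block and all blocks within $\sqrt L$ of a crossing of two lines in the definition of $\Lambda$. The discarded blocks contain $O(\sqrt L)$ times.

At the start $k$ of any other block, one component of $(F^\top)^kp$ exceeds the rest by a factor tending to infinity with $L$. If it lies in $E_a$, the number of changes in the block is at most
$$(\nu^a+\varepsilon)J\le(\rho+\varepsilon)J+K\big(\Lambda(k)-\Lambda(k+J)\big).$$
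This is a dissipation inequality with storage $K\Lambda$. Since $\Lambda$ decreases, summation gives
$$N_p(0,T)-\rho T\le KL+C\varepsilon L+O(\sqrt L).$$
Letting $L\to\infty$ and then $\varepsilon\to0$ proves $\kappa(\rho)\le K$. ∎

**Remark 3.** Formula (8) can fail without Assumption 2. Take two decoupled, controllable, unstable second-order oscillators, each with its own input in $[-1,1]$. Let their angles $\theta,\theta'$ and $\pi$ be rationally independent. For a functional $p$ that is large on both oscillators, a change is forced whenever either switching function changes sign. By equidistribution,
$$\rho_c\ge1-(1-\theta/\pi)(1-\theta'/\pi)>\max\{\theta,\theta'\}/\pi=\max_i\nu_i.$$
Theorem 1 still applies to this plant.

## 5 Application: MPC with a Cyclic Horizon

The scheme of [2, Section 5] minimizes a positive definite quadratic cost over the inputs and the transmission decisions. Its horizon is $\hat N-(k\bmod M)$, where $M=\lceil c/g\rceil$, $\hat N\ge M$, and $g\le c\le b$ are positive integers. It assumes that $(A^M,\sum_{i<M}A^iB)$ is controllable.

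Its terminal region contains all states with $x_p$ in a fixed ellipsoid and $\beta\ge c-g$. It also contains all states at which $x_p$ and the held input vanish. Without state constraints and under Assumption 1, the ellipsoid can be taken to be a neighborhood of the origin, and we do so. By [2, Theorem 1 and Section 5], initial feasibility implies recursive feasibility and $x_p(k)\to0$.

**Corollary 1.** Consider this scheme under Assumption 1 and the above controllability condition, without state constraints, and with $\beta(0)=b$ and $u(-1)=0$.

- a) The MPC is initially feasible for some $\hat N$ if and only if $x_p(0)$ is $(g/c,b/c)$-recoverable.
- b) The smallest $b$ for which this holds at every state with $x\in(1-\delta)\mathcal C$ is $(c\,\kappa(g/c)+o(1))\ln(1/\delta)$. It is bounded in $\delta$ if $g/c>\rho_c$.
- c) If $m=1$, some finite $b$ serves the entire null controllable region if and only if $g/c\ge\max_i\theta_i/\pi$. In that case, $b=(2n+3)c$ suffices.

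*Proof.* If the MPC is feasible, its closed-loop input recovers the state. Conversely, along a recovering input we have $x_p(k)\to0$, and hence $Bu(k)\to0$. Follow this input for a sufficiently long time and then hold it for $M$ steps. The plant state then lies in the terminal ellipsoid, and $\beta\ge\min\{Mg,b\}\ge c$. This proves a). Parts b) and c) follow from Theorems 1–3. ∎

If all eigenvalues of $A$ are unstable, the clearing inputs constructed above lead directly into the terminal region. A horizon $\hat N=O(\ln(1/\delta))$ then attains the bounds in b) and c) on $(1-\delta)\mathcal C$.

As an example, take a controllable single-input plant with eigenvalues $e^{0.05\pm0.3\pi\mathrm i}$, so that $\rho_c=0.3$. With $g=1$ and $c=3$, a bucket of $21$ tokens preserves the entire region. With $g=1$ and $c=5$, we have $\kappa=2$. No finite bucket then preserves the entire region, and the required size is $(10+o(1))\ln(1/\delta)$ tokens.

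**Remark 4.** The scheme of [2] also admits state constraints $x_p\in\mathbb X$. A logarithmic bucket still suffices if $(A,B)$ is controllable and $\mathbb X$ is compact and convex with the origin in its interior.

This follows from a standard scaling argument. Let $\mathbb X_\infty$ be the maximal control invariant subset of $\mathbb X$. Choose $\varepsilon_0\in(0,1]$ such that every state in $\varepsilon_0\mathbb X$ can be steered admissibly to zero in $n_p$ steps. Given the state $(1-\delta)x_p^*$ with $x_p^*\in\mathbb X_\infty$, put $\varepsilon=\min\{\varepsilon_0\delta,1-\delta\}$. Add $1-\delta-\varepsilon$ times an admissible infinite trajectory from $x_p^*$ to $\varepsilon/\varepsilon_0$ times a trajectory steering $\varepsilon_0x_p^*$ to zero. The weights sum to at most one, so the result is admissible.

After $n_p$ steps, either the state is zero or the margin $\delta$ has grown by the factor $1+\varepsilon_0$. Thus $O(\ln(1/\delta))$ transmissions suffice on $(1-\delta)\mathbb X_\infty$.

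**Remark 5.** Under state constraints, the eigenvalues of $A$ no longer determine the critical rate. Consider
$$A=\begin{bmatrix}-2&1\\-9&4\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \mathbb X=[-1,1]^2,\qquad\mathbb U=[-4,4].$$
Both eigenvalues equal $1$. Without the state constraint, every state is therefore $(\rho,1)$-recoverable for every $\rho>0$.

The trajectory $x_p(k)=(-1)^k(1,1)^\top$, $u(k)=4(-1)^k$ is admissible, so $(1,1)^\top\in\mathbb X_\infty$. Along any admissible trajectory from $(1-\delta)(1,1)^\top$, put $s_i(k)=1-(-1)^kx_{p,i}(k)\ge0$. Then $s_1(k+1)=2s_1(k)-s_2(k)$, so $s_1(k)\le2^k\delta$. Consequently,
$$(-1)^ku(k)=4-9s_1(k)+4s_2(k)+s_2(k+1)\ge4-9\cdot2^k\delta.$$
The input must change at every step while the right-hand side is positive. Hence $\sigma\ge(1-\rho)\log_2(4/(9\delta))$, and no finite bucket preserves the interior of $\mathbb X_\infty$ at any rate $\rho<1$. We do not determine the sharp constant under state constraints.
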